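# Exact Recovery of the Initial Dataset in Probabilistic Learning on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the inverse problem for the probabilistic learning on manifolds (PLoM) of Soize and Ghanem. From $N$ normalized points of $\mathbb R^\nu$, the PLoM generates random matrices whose rows lie in the span of the first $m$ diffusion-maps eigenvectors. A few of these matrices disclose that subspace, and we ask whether the subspace discloses the points. We prove that, for every kernel bandwidth and almost every dataset, the answer is given by the sign of $(m-\nu-1)(N-\nu-m)$. If this number is positive, the subspace determines the points exactly, up to an isometry. If it is zero, finitely many possibilities remain, and if it is negative, a continuum remains. The order $m=\nu+1$ used in practice is therefore critical. For this order, an explicit iteration recovers the points from a single learned matrix, as soon as the bandwidth exceeds an absolute multiple of the squared radius of the data. A criterion of the same kind holds without normalization: the span of $\nu+2$ eigenvectors determines almost every cloud of $N>(\nu+1)(\nu+4)/2$ points, and the span of $\nu+1$ does not. The proof combines Ax's transcendence theorem with the permutation symmetry of the problem.

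## 1. Introduction

This paper deals with the *probabilistic learning on manifolds* (PLoM), a sampling method for small datasets that Soize and Ghanem proposed in [1], analyzed in [2], and extended to partitioned random vectors in [3]. The method starts from $N$ points of $\mathbb R^\nu$, normalized by a principal component analysis (PCA) and stored as the columns of a matrix $[\eta_d]$. It computes the matrix $[g_m]$ of the first $m$ diffusion-maps eigenvectors [4] and draws learned matrices of the form $[\mathbf Z_m][g_m]^T$. The eigenvectors enter only through their span $\mathcal E_m\subset\mathbb R^N$.

The analysis in [2] concerns the mean-square distance between a learned matrix and $[\eta_d]$. We ask a different question: *can $[\eta_d]$ be computed, without any error, from finitely many learned matrices?* Without reduction ($m=N$) it cannot, because the samples are blurred by Gaussian noise. One might expect that keeping $m\ll N$ vectors would erase still more. We prove the opposite. For $\nu+1<m<N-\nu$, almost every dataset is determined up to an isometry by $\lceil (m-1)/\nu\rceil$ learned matrices. The lower threshold $m=\nu+1$ is the order found numerically in [2] and prescribed in Algorithm 1 of [3].

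### 1.1. Framework and objective of the inverse problem

The question reduces to the injectivity of the map from a point cloud to $\mathcal E_m$. Three lines of work are close to it.

- Laplace eigenfunctions embed a closed Riemannian manifold [5, 6]. These results concern the continuum, and they do not recover the distances in a finite sample from a span of eigenvectors.
- When the bandwidth tends to infinity, the eigenvectors of a Gaussian kernel matrix tend to discrete orthogonal polynomials [7], and kernel PCA tends to PCA [8]. This suggests an approximate reconstruction, which is the starting value of our iteration in Section 7.
- A graph can be inferred from all or some of its eigenvectors under support or sparsity conditions [9, 10], and spectral embeddings have been studied as a source of leakage of graph topology [11]. Our graph is complete, and its weights are transcendental functions of the unknown points.

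Generic reconstruction of point clouds has also been studied from unlabeled distances [12] and from persistent homology [13]. We know of no earlier exact identifiability theorem for diffusion maps at a fixed sample size and a fixed bandwidth.

A dimension count suggests the threshold but does not prove it. The kernel is fixed, so there is no free parameter for a transversality argument, and a competing dataset may be far from the true one. We use instead the theorem of Ax [14], which traces excess solutions of exponential equations to rational linear relations. This way of using it is standard in the theory of atypical intersections [15], and the theorem has recently been applied to attention networks [16, 17]. It leads to an optimization over subspaces, comparable to the dimension formula for amoebas in [18]. We solve that optimization by symmetry, using the uniqueness of a largest maximizer, an idea that goes back to Harder and Narasimhan [19].

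### 1.2. Organization of the paper and main results

In Section 2, Proposition 1 shows that $\mathcal E_m$ is precisely the information that finitely many learned matrices give without error. Sections 3 and 4 establish the required properties of the manifold of datasets and of the transition matrix. They end with a rigidity statement, Proposition 2. Section 5 recalls Ax's theorem and bounds the defect of a subspace (Proposition 3). Section 6 contains the first main result, Theorem 1, which describes the generic fibers of the map from datasets to subspaces, for every bandwidth, with or without normalization. Section 7 contains the second, Theorem 2, which is the reconstruction algorithm for $m=\nu+1$. Section 8 draws the consequences for the PLoM and applies them to the example of [2].

## Notations

Throughout, $N\ge 6$, $1\le\nu\le N-2$, $2\le m\le N-1$, and $\varepsilon>0$ is the bandwidth, denoted $\varepsilon_{\rm DM}$ in [2]. Brackets are kept only for datasets and for the matrices taken from [2].

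- $e_1,\dots,e_N$: canonical basis of $\mathbb R^N$, and $\mathbf 1=e_1+\dots+e_N$.
- $\mathbb H=\mathbf 1^\perp$, with orthogonal projector $J=I-\mathbf 1\mathbf 1^T/N$.
- $u\circ v$: entrywise product.
- $|\cdot|$ and $\|\cdot\|$: Euclidean norm and operator norm.
- $t_+=\max(t,0)$.
- $S_{\mathbb C}$: complexification of a real vector or affine space $S$.
- A subspace of $\mathbb R^n$ is *rational* if it is spanned by vectors of $\mathbb Q^n$.

## 2. Datasets, diffusion-maps subspace, and learned matrices

**Definition 1 (Datasets and the two settings).** A *dataset* is a real $\nu\times N$ matrix $[\eta]=[\eta^1\dots\eta^N]$ of rank $\nu$ with $[\eta]\mathbf 1=0$. In the *normalized setting*, which is that of [2], only datasets with $[\eta][\eta]^T=(N-1)I$ are allowed. In the *free setting*, all datasets are allowed. Two datasets are *congruent* if $[\eta']=O[\eta]$ for an orthogonal matrix $O$.

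**Definition 2 (Subspace $\mathcal E_m$).** For a dataset $[\eta]$, put

$$
a_{ij}=-\frac{|\eta^i-\eta^j|^2}{4\varepsilon},\tag{1}
$$

$$
K_{ij}=e^{a_{ij}},\qquad b_i=\sum_{j=1}^NK_{ij},\qquad P_{ij}=K_{ij}/b_i .\tag{2}
$$

The matrix $P$ is diagonalizable, with real eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. If $\lambda_m>\lambda_{m+1}$, then $\mathcal E_m=\mathcal E_m([\eta],\varepsilon)$ is the span of the first $m$ right eigenvectors. These are the columns of $[g_m]$, and the first is constant. Writing $\mathcal E_m$ always presupposes this strict inequality.

We recall the learned matrix from [2, Section 6]. Let $p^{(N)}$ be the kernel density estimate of the dataset, a mixture of $N$ Gaussian densities with common covariance $\hat s^2I$. Then $[\mathbf H_m^N]=[\mathbf Z_m][g_m]^T$, where the $\nu\times m$ matrix $[\mathbf Z_m]$ has a density proportional to

$$
\prod_{\ell=1}^N p^{(N)}\big([z][g_m]^Te_\ell\big).\tag{3}
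$$

It is sampled by the reduced-order Itô equation of [2, Section 6.3]. This is a Langevin equation with linear damping and nondegenerate additive noise on the velocity. Its force is $-\hat s^{-2}[z]$ plus a bounded function, because $\nabla\log p^{(N)}(u)+\hat s^{-2}u$ is bounded.

**Proposition 1 (Exact information in the learned matrices).**

*(i) Let $q\nu\ge m-1$. Take $q$ independent copies of $[\mathbf H^N_m]$, or the learned matrices given by the Itô equation at $q$ distinct positive times. Almost surely, their rows together with $\mathbf 1$ span $\mathcal E_m$.*

*(ii) If two datasets have the same $\mathcal E_m$, then the laws of any finite number of independent copies of their learned matrices are equivalent. Hence no test separates them without error.*

*Proof.* (i) The $q$ coefficient matrices have a joint density. For independent copies, this follows from (3). For the Itô equation, Girsanov's theorem removes the bounded part of the force and leaves a linear oscillator, whose positions at distinct positive times form a nondegenerate Gaussian vector. Stack the $q$ matrices and delete the first column. The resulting $q\nu\times(m-1)$ matrix has rank $m-1$ almost surely, which is the claim.

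(ii) By (3), both laws have a positive density on the space of matrices with rows in $\mathcal E_m$. ∎

## 3. Manifold of the datasets and its tangent spaces

Let $V$ be the space of real symmetric $N\times N$ matrices with zero diagonal, with coordinates $h_{ij}$, $i<j$. The permutation group acts on $V$, and $V=V_0\oplus V_1\oplus V_2$, where

$$
V_0=\mathbb R(\mathbf 1\mathbf 1^T-I),\qquad V_1=\{h:\ h_{ij}=u_i+u_j\ (i\ne j),\ u\in\mathbb H\},\qquad V_2=\{h:\ h\mathbf 1=0\}.
$$

Two pairs of indices are equal, overlapping, or disjoint, so the commutant of the action has dimension three. The three summands are therefore irreducible and pairwise nonisomorphic. Consequently, *every permutation-invariant subspace of $V$ is a sum of some of them.*

The map $h\mapsto B=JhJ$ identifies $V$ with the symmetric operators on $\mathbb H$. Its inverse is $h_{ij}=B_{ij}-(B_{ii}+B_{jj})/2$. Under this identification,

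$$
\begin{aligned}
V_1+V_2&=\{B:\operatorname{Tr}B=0\},\\
V_0+V_2&=\{B:B_{11}=\dots=B_{NN}\},\\
V_0+V_1&=\{J\operatorname{diag}(u)J:\ u\in\mathbb R^N\}.
\end{aligned}\tag{4}
$$

The matrix (1) corresponds to $B=[\eta]^T[\eta]/(2\varepsilon)$, so it represents the congruence class of $[\eta]$.

**Definition 3 (Sets $\mathcal X$, $\mathcal A$, and integers $D$, $c$).** Let $\mathcal X\subset V$ be the set of the matrices (1) of all allowed datasets. Put

$$
\begin{array}{lll}
W=V_1+V_2, & D=\nu(N-1-\nu) & \text{(normalized setting)},\\
W=V, & D=\nu N-\nu(\nu+1)/2 & \text{(free setting)}.
\end{array}
$$

Let $a^0\in V$ have all its off-diagonal entries equal to $-\nu/(2\varepsilon)$, and let $\mathcal A=a^0+W$. Finally, let

$$c=(m-1)(N-m),$$

which is the dimension of the Grassmannian of $(m-1)$-dimensional subspaces of $\mathbb H$.

**Lemma 1 (Geometry of $\mathcal X$).** *The set $\mathcal X$ is a connected, permutation-invariant, real-analytic submanifold of $\mathcal A$ of dimension $D$. It satisfies polynomial equations whose linearization at each $a\in\mathcal X$ defines the tangent space $T_a$. Every nonempty open subset of $\mathcal X$ affinely spans $\mathcal A$.*

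*Proof.* Let $X$ be the range of $B=JaJ$, and let $Y$ be its orthogonal complement in $\mathbb H$.

In the normalized setting, $B=\sigma\Pi$, where $\sigma=(N-1)/(2\varepsilon)$ and $\Pi$ is the orthogonal projector onto $X$. Thus $\mathcal X$ is a Grassmannian, and $\operatorname{Tr}B=\sigma\nu$ gives $\mathcal X\subset\mathcal A$. Linearizing $B^2=\sigma B$ gives the space of $\dot B$ that vanish on $X\times X$ and on $Y\times Y$, which is $T_a$.

In the free setting, $B$ ranges over the positive semidefinite operators of rank $\nu$. Linearizing the minors of order $\nu+1$ gives the space of $\dot B$ that vanish on $Y\times Y$, which is $T_a$.

An affine function that vanishes on an open subset of $\mathcal X$ vanishes on $\mathcal X$, by analyticity. The differences of elements of $\mathcal X$ include $\sigma(uu^T-vv^T)$ for all orthonormal $u,v\in\mathbb H$. In the free setting they also include $uu^T$. These differences span $W$. ∎

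"Almost every dataset" refers to the Lebesgue measure class of $\mathcal X$. For a subspace $S\subset W$, define

$$
\tau(S)=\min_{a\in\mathcal X}\dim(T_a\cap S).
$$

By analyticity and connectedness, this minimum is attained almost everywhere.

**Lemma 2 (Values of $\tau$).** *In both settings,*

$$
\tau\big(W\cap(V_0+V_2)\big)=(D-N+1)_+,\qquad \tau\big(W\cap(V_0+V_1)\big)\le(D-c)_+ .
$$

*Proof.* (i) By (4), $T_a\cap(V_0+V_2)$ is the kernel of the map $\Delta:T_a\to\mathbb H$ that sends $\dot B$ to its centered diagonal. It suffices to find one $X$ for which $\Delta$ is injective or surjective.

In the free setting, $T_a$ is spanned by the matrices $xv^T+vx^T$ with $x\in X$ and $v\in\mathbb H$. A vector $u\in\mathbb H$ orthogonal to the range of $\Delta$ satisfies $u\circ x\in\mathbb R\mathbf 1$ for all $x\in X$. If $X$ contains $(1,\dots,1,1-N)$, this condition and $\sum u_i=0$ force $u=0$.

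In the normalized setting, $T_a$ is spanned by the matrices $xy^T+yx^T$ with $x\in X$ and $y\in Y$. If $X$ or $Y$ is a line, choose its generator without zero entries. Then $\Delta$ is injective.

Otherwise $2\le\nu\le N-3$. Identify a polynomial with its values at $1,\dots,N$, and let $X$ consist of the centered polynomials of degree at most $\nu$. If $u\in\mathbb H$ is orthogonal to the range of $\Delta$, then $u\circ X\subset X+\mathbb R\mathbf 1$. Let $p_1\in X$ have degree one, and let $p_2$ be $p_1^2$ minus its mean. These two polynomials are coprime. Write $u\circ p_i=q_i$ with $\deg q_i\le\nu$. The polynomial $q_1p_2-q_2p_1$ has $N$ zeros and degree at most $N-1$, so it vanishes. Hence $u$ is a polynomial of degree at most $\nu-2$. If its degree were $j\ge1$, its product with an element of $X$ of degree $\nu+1-j$ would lie outside $X+\mathbb R\mathbf 1$. Thus $u$ is constant, and so $u=0$.

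(ii) In the normalized setting, $J\operatorname{diag}(u)J\in T_a$ means that $u$ is orthogonal to all products $x\circ x'$ and $y\circ y'$. Distribute the orthogonal vectors $f_k=e_1+\dots+e_k-ke_{k+1}$, $1\le k<N$, between $X$ and $Y$, keeping $f_1$ and $f_2$ together. The vectors $f_k\circ f_k$ and $f_1\circ f_2$ span $\mathbb R^N$. The intersection is therefore zero.

In the free setting, the condition is $\sum_iu_iy_iy_i^T=0$, where the vectors $y_i\in\mathbb R^{N-1-\nu}$ are the rows of a basis matrix of $Y$. Choose $N$ generic vectors $y_i$. The matrices $y_iy_i^T$ then span a space of dimension $\min\{N,\binom{N-\nu}2\}$. The vectors satisfy a linear relation with no zero coefficient, so they can be rescaled to have sum zero. They then define a subspace $Y\subset\mathbb H$. Since $\binom{N-\nu}2=\binom N2-D$, the intersection has dimension $(D-N(N-3)/2)_+$. Finally, $c\le(N-1)^2/4\le N(N-3)/2$. ∎

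## 4. Transition matrix as a function of unconstrained distances

Formula (2) defines $P(a)$ for every $a\in\mathcal A_{\mathbb C}$ at which no $b_i$ vanishes. Let $\bar P(a)$ be the restriction of $JP(a)$ to $\mathbb H_{\mathbb C}$. Since $P\mathbf 1=\mathbf 1$, we have $JP=JPJ$. For a dataset, the eigenvalues of $\bar P$ are $\lambda_2,\dots,\lambda_N$, and the first $m-1$ of them have the invariant subspace

$$
\Phi(a)=\mathcal E_m\cap\mathbb H .
$$

The map $\Phi$ is analytic on the open subset of $\mathcal X$ where $\lambda_m>\lambda_{m+1}$. Knowing $\Phi(a)$ is the same as knowing $\mathcal E_m$.

### 4.1. Invariant subspaces and their variations

**Lemma 3 (Differential at $a^0$).** *The operator $\bar P(a^0)$ is a scalar $\lambda_0\in(0,1)$. The differential $\mathcal L=d\bar P(a^0)$ maps $V_1+V_2$ bijectively onto the traceless symmetric operators on $\mathbb H$. On each of $V_1$ and $V_2$, it is a positive multiple of $h\mapsto JhJ$.*

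*Proof.* Put $k_0=e^{-\nu/(2\varepsilon)}$ and $b_0=1+(N-1)k_0$. Then $\lambda_0=(1-k_0)/b_0$, and differentiating (2) gives

$$
\mathcal Lh=\frac{k_0}{b_0}\,J\big(h-\lambda_0\operatorname{diag}(h\mathbf 1)\big)J .
$$

Moreover,

$$
J\operatorname{diag}(h\mathbf 1)J=-\tfrac{N-2}{2}\,JhJ\quad(h\in V_1),\qquad J\operatorname{diag}(h\mathbf 1)J=0\quad(h\in V_2).\tag{5}
$$

The lemma follows from (4). ∎

**Definition 4 (Covering $\mathcal Z$ and function $\rho$).** Let $\mathcal U\subset\mathcal A_{\mathbb C}$ be the set where $\bar P$ is defined and has simple eigenvalues. Let $\mathcal Z$ be the set of pairs $(a,F)$, where $a\in\mathcal U$ and $F$ is a sum of $m-1$ eigenlines of $\bar P(a)$. It is a finite covering of $\mathcal U$. For $h\in W_{\mathbb C}$, let $\beta_{a,F}(h):F\to\mathbb H_{\mathbb C}/F$ be the map induced by $d\bar P(a)h$. For a subspace $S\subset W$, put

$$
\rho(S)=\max_{(a,F)\in\mathcal Z}\operatorname{rank}\big(\beta_{a,F}|_{S_{\mathbb C}}\big).
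$$

The linearization of the condition $\bar P(a)F\subset F$, in the unknowns $h$ and $\dot F\in\operatorname{Hom}(F,\mathbb H_{\mathbb C}/F)$, is

$$
\dot F\,\bar P|_F-\bar P|_{\mathbb H_{\mathbb C}/F}\,\dot F=\beta_{a,F}(h).\tag{6}
$$

The two operators on the left have disjoint spectra. Equation (6) is therefore equivalent to $\dot F=dF(h)$, where $a\mapsto F(a)$ is the local branch of $\mathcal Z$. In particular, $\ker dF=\ker\beta_{a,F}$.

We also record a fact that will be used twice. Since $1\le m-1\le N-2$, each eigenline is an intersection of sums of $m-1$ eigenlines. Hence:

(C) *For $a\in\mathcal U$, an operator that preserves every $F$ with $(a,F)\in\mathcal Z$ commutes with $\bar P(a)$.*

**Lemma 4 (Connectedness and values of $\rho$).** *The manifold $\mathcal Z$ is nonempty and connected, so each $\rho(S)$ is attained outside a proper analytic subset. Moreover, $\rho(V_1+V_2)=c$ and $\rho(V_1)\ge1$. In the free setting, $\rho(V_0)\ge1$.*

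*Proof.* For a traceless complex symmetric operator $B$, let $\mathcal L^{-1}B$ be its preimage in $(V_1+V_2)_{\mathbb C}$. Uniformly on compact sets,

$$
t^{-1}\big(\bar P(a^0+t\mathcal L^{-1}B)-\lambda_0I\big)\longrightarrow B\qquad(t\to0).\tag{7}
$$

(i) By (7), $\mathcal U$ is nonempty. It is the complement of the zero set of an entire function, so it is connected.

Fix an orthonormal basis of $\mathbb H$ and a traceless diagonal $B$ with distinct real entries. Turn two neighboring eigenvalues through the angle $\pi$ about their midpoint in $\mathbb C$. Then conjugate by real rotations, of angle from $0$ to $\pi/2$, in the corresponding coordinate plane. This is a loop of traceless symmetric matrices with simple spectrum, and it exchanges the two eigenvalues. By (7), it gives a loop in $\mathcal U$ with the same effect. The monodromy of the eigenvalues is thus the full symmetric group, and $\mathcal Z$ is connected.

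(ii) Let $F_0\subset\mathbb H$ be any real subspace of dimension $m-1$. Choose a real traceless symmetric $B$ with simple spectrum that preserves $F_0$. By (7), $(a^0,F_0)$ is a limit of points of $\mathcal Z$. Along these points, $\beta(h)$ tends to the block $F_0\to\mathbb H/F_0$ of $\mathcal Lh$. By Lemma 3, this block is arbitrary for $h\in V_1+V_2$. For a given nonzero $h\in V_1$, it is nonzero for a suitable $F_0$, because $\mathcal Lh$ is not scalar. Lower semicontinuity of the rank gives $\rho(V_1+V_2)=c$ and $\rho(V_1)\ge1$.

(iii) In the direction $\mathbf 1\mathbf 1^T-I$, the derivative of $\bar P$ is $M(a)=J\operatorname{diag}(b)^{-1}(P-I)|_{\mathbb H}$. Suppose that $\rho(V_0)=0$. By (C) and continuity, $M(a)$ commutes with $\bar P(a)$ near $a^0$. Both operators are scalar at $a^0$, so their derivatives in any one direction $h$ commute. We have

$$
dM(a^0)h=b_0^{-1}\mathcal Lh+k_0b_0^{-2}(1-\lambda_0)\,J\operatorname{diag}(h\mathbf 1)J .
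$$

Take $h=h_1+h_2$ with $h_i\in V_i$. By (5), $Jh_1J$ commutes with $Jh_2J=h_2$. Choose $Jh_1J$ to be the traceless part of $Je_1e_1^TJ$ on $\mathbb H$. Then $h_2e_1\in\mathbb RJe_1$, and $(h_2)_{11}=0$ gives $h_2e_1=0$. This fails for the element of $V_2$ that has alternating signs on the cycle $1,2,3,4$. ∎

### 4.2. Rigidity of commuting transition matrices

From now on, a prime marks the objects attached to a second bandwidth $\varepsilon'$, possibly equal to $\varepsilon$. The objects $W$, $D$, and $c$ do not depend on the bandwidth.

**Proposition 2 (Rigidity).** *Let $\phi:\mathcal A\to\mathcal A'$ be an affine bijection, extended to the complexifications. Suppose that $\bar P(a)$ and $\bar P(\phi(a))$ commute wherever both are defined. Then $\phi(a)=a$ for all $a\in\mathcal A$.*

*Proof.* We compare the poles of the two matrices. Write $K'$, $b'$, $P'$ for the values at $\phi(a)$.

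(i) Let $E_{ij}=e_ie_j^T+e_je_i^T$. For $i\le4$, moving in the direction $E_{i5}-E_{56}\in W$ changes only the entry $K_{i5}$ in the first four rows of $K$. It follows that $b_1$ and $b_2$ have independent differentials everywhere on $\mathcal A_{\mathbb C}$. By symmetry, so do any two of the $b_i$. It also follows that $P_{21},P_{31},P_{41}$ have independent differentials wherever $P$ is defined. The same holds for the primed functions, since $\phi$ is bijective.

The set $\{b_1=0\}$ is nonempty: take $K_{1j}=-1/(N-1)$ for $j\ne1$, and adjust $a_{56}$ so as to stay in $\mathcal A_{\mathbb C}$. It is therefore a smooth hypersurface. By avoiding finitely many submanifolds of codimension two, we obtain a nonempty connected open piece $Z$ of it on which:

- no other $b_i$ vanishes;
- at most one $b'_j$ vanishes at each point;
- if $P'$ is defined, then $P'_{21},P'_{31},P'_{41}$ are not all equal.

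(ii) Fix a point of $Z$, and let $\kappa^T$ be the first row of $K$, so that $\kappa^T\mathbf 1=0$. At this point, $b_1\bar P$ has the limit $Je_1\kappa^T$, which has rank one. If $P'$ were defined there, $\bar P'$ would commute with this limit and preserve its range $\mathbb CJe_1$. All the $P'_{i1}$ with $i\ge2$ would then be equal, which is excluded.

Hence exactly one $b'_j$ vanishes. Let $\kappa'^T$ be row $j$ of $K'$. The two limits $Je_1\kappa^T$ and $Je_j\kappa'^T$ commute, which reads

$$
K_{1j}\,Je_1\kappa'^T=K'_{j1}\,Je_j\kappa^T .
$$

Both sides are nonzero, so $j=1$. Since $K_{11}=K'_{11}=1$, we obtain $\kappa'=\kappa$.

(iii) For each $l\ne1$, the affine function $\ell(a)=\phi(a)_{1l}-a_{1l}$ thus satisfies $e^\ell=1$ on $Z$, and is constant on $Z$. Suppose that it is not constant on $\mathcal A_{\mathbb C}$. Then $Z$ is open in a hyperplane, and $db_1$ is proportional to a fixed linear form along $Z$. Since $db_1(E_{1i}-E_{56})=K_{1i}$ for $i=2,3,4$, the functions $a_{12}-a_{13}$ and $a_{12}-a_{14}$ are both constant on $Z$. This is impossible on a hypersurface.

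So $\ell$ is a real constant with $e^\ell=1$, that is, $\ell=0$. The same argument applies to every row. ∎

## 5. Transcendence of the Gaussian kernel and defect of a subspace

### 5.1. Consequences of Ax's theorem

For a tuple $g$ of germs of analytic functions of $p$ variables, $\operatorname{td}(g)$ denotes the transcendence degree of $\mathbb C(g)$ over $\mathbb C$. We use the following case of [14, Theorem 3].

**Ax's theorem.** *If the germs $f_1,\dots,f_n$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$
\operatorname{td}(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}(\partial_jf_i),
$$

*where the rank is the generic rank of the Jacobian matrix.*

**Lemma 5 (Two bounds on transcendence degrees).**

*(i) Let $f:(\mathbb R^p,0)\to\mathbb R^n$ be a germ of a real-analytic immersion. Let $\Sigma$ be its rational hull, that is, the smallest rational subspace in which $f-f(0)$ takes its values. Then*

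$$
\operatorname{td}(f)+\operatorname{td}(e^f)\ge\dim\Sigma+p .
$$

*(ii) Suppose that a tuple $g$ of analytic germs satisfies rational equations that are regular at $g(0)$. Then $\operatorname{td}(g)$ is at most the dimension of the solution space of the equations linearized at $g(0)$. If $g$ contains the tuple $e^f$, with variation written $e^{f(0)}\circ h$, the condition $h\in\Sigma_{\mathbb C}$ may be added to the linearized equations.*

*Proof.* (i) Choose $\dim\Sigma$ coordinates that form a coordinate system on $\Sigma$. By the minimality of $\Sigma$, the corresponding components of $f$ are $\mathbb Q$-independent modulo constants. Their Jacobian has rank $p$. Apply Ax's theorem.

(ii) The Zariski closure of the germ $g$ is irreducible, has dimension $\operatorname{td}(g)$, and contains $g(0)$. Its dimension is at most that of its Zariski tangent space at $g(0)$. For each integer vector $w\perp\Sigma$, the monomial $\prod_i(e^{f_i})^{w_i}$ is constant, and this equation linearizes to $w^Th=0$. ∎

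**Lemma 6 (Algebraic identities extend from $\mathcal X$ to $\mathcal A$).** *Let $\psi$ be a holomorphic germ on $\mathcal A_{\mathbb C}$ at a point of $\mathcal X$, algebraic over the field $\mathbb C(K)$ generated by the functions $K_{ij}$. If $\psi$ vanishes on the germ of $\mathcal X$, then $\psi=0$.*

*Proof.* On the germ of $\mathcal X$, Lemmas 1 and 5 give $\operatorname{td}(a)\le D$ and $\Sigma=W$. Hence $\operatorname{td}(K)\ge\dim W$. The field $\mathbb C(K)$ is generated by $\dim W$ entries of $K$, because in the normalized setting the product of all the entries is constant. These generators are therefore algebraically independent on the germ of $\mathcal X$.

If $\psi\neq0$, it satisfies an equation $\sum_k\gamma_k\psi^k=0$, where the $\gamma_k$ are polynomials in the generators and $\gamma_0\ne0$. Then $\gamma_0$ vanishes on the germ of $\mathcal X$, a contradiction. ∎

**Definition 5 (Regular points).** A point $a\in\mathcal X$ is *regular* if $a\in\mathcal U$, the rank of $d\Phi$ is constant near $a$, and, for every rational subspace $S\subset W$,

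$$
\dim(T_a\cap S)=\tau(S),\qquad\operatorname{rank}\big(\beta_{a,\Phi(a)}|_{S_{\mathbb C}}\big)=\rho(S).
$$

**Lemma 7 (Genericity).** *Almost every point of $\mathcal X$ is regular.*

*Proof.* The zero set of a nonzero analytic germ is null. Lemma 6, applied to the discriminant of $\bar P$, therefore shows that almost every point of $\mathcal X$ lies in $\mathcal U$.

Near such a point, $\Phi$ extends to a holomorphic branch $F(a)$ of $\mathcal Z$. The coordinates of $F(a)$ in an affine chart of the Grassmannian are algebraic over $\mathbb C(K)$, and so are the minors of $\beta_{a,F(a)}|_{S_{\mathbb C}}$. By Lemma 4, some minor of order $\rho(S)$ is a nonzero germ. By Lemma 6, it remains nonzero on $\mathcal X$.

The conditions on $T_a$ and $d\Phi$ hold almost everywhere by analyticity, and there are only countably many rational subspaces. ∎

### 5.2. Bound on the defect

The *defect* of a subspace $S\subset W$ is $\delta(S)=\tau(S)-\rho(S)$. It is the number of deformations of the dataset available inside $S$, minus the number of conditions imposed on $S$ by fixing the invariant subspace.

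**Proposition 3 (Bound on the defect).** *Every subspace $S\subset W$ satisfies $\delta(S)\le(D-c)_+$. If $c>D$, then $\delta(S)<0$ for every $S\ne0$.*

*Proof.* (i) For a fixed subspace $T$, the function $S\mapsto\dim(T\cap S)$ is supermodular. At a generic point of $\mathcal Z$, we have $-\rho(S)=\dim(\ker\beta\cap S_{\mathbb C})-\dim S$. Choosing points of $\mathcal X$ and $\mathcal Z$ that are generic for the four subspaces involved, we obtain

$$
\delta(S_1+S_2)+\delta(S_1\cap S_2)\ge\delta(S_1)+\delta(S_2).
$$

The sum of two maximizers of $\delta$ is therefore a maximizer, and there is a unique largest one. The function $\delta$ is invariant under permutations, because $\mathcal X$ and $\mathcal Z$ are. So the largest maximizer is a permutation-invariant subspace. Since $\delta(0)=0$, it suffices to prove both assertions for nonzero invariant subspaces.

(ii) Lemmas 2 and 4 cover all of these subspaces.

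- If $S\supset V_1+V_2$, then $\delta(S)\le D-c$.
- If $0\ne S\subset V_0+V_1$, then $\delta(S)\le(D-c)_+-1$.
- If $V_2\subset S\subset V_0+V_2$, then $\rho(S)\ge\rho(V_1+V_2)-\dim V_1=c-N+1$. Hence
$$\delta(S)\le(D-N+1)_+-(c-N+1)_+\le(D-c)_+ .$$

Suppose now that $c>D$. The first two bounds are negative. Since $D\ge N-2$, we have $m\notin\{2,N-1\}$, so $c\ge2(N-3)\ge N$. The middle expression in the third case is then negative too. ∎

## 6. Identification of the dataset from its diffusion-maps subspace

**Theorem 1 (Generic fibers of the map $[\eta]\mapsto\mathcal E_m$).** *Fix either setting and any $\varepsilon>0$. For almost every dataset $[\eta]$, the eigenvalues of $P$ are simple, $d\Phi$ has rank $\min(c,D)$, and the following holds.*

*(i) If $c<D$, the congruence classes with the same $\mathcal E_m$ form, near that of $[\eta]$, an analytic manifold of dimension $D-c$.*

*(ii) If $c=D$, only finitely many congruence classes have the same $\mathcal E_m$.*

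*(iii) If $c>D$, every dataset with the same $\mathcal E_m$ is congruent to $[\eta]$.*

*In case (iii), fix also $\varepsilon'>0$. For almost every $[\eta]$ and every $[\eta']$, the equality $\mathcal E_m([\eta'],\varepsilon')=\mathcal E_m([\eta],\varepsilon)$ implies that $[\eta']/\sqrt{\varepsilon'}$ is congruent to $[\eta]/\sqrt\varepsilon$. In the normalized setting, this forces $\varepsilon'=\varepsilon$.*

*Proof.* **(a) Rank of $d\Phi$.** Near a regular point $a_*$, the fiber of $\Phi$ is an analytic manifold of dimension $p=D-\operatorname{rank}d\Phi\ge(D-c)_+$. Suppose that $p>0$. Parametrize the germ of this fiber, and let $S\subset W$ be its rational hull.

On the germ, $a$ satisfies the equations of $\mathcal X$ and of $a_*+S$. The matrix $K$ satisfies the rational equations expressing that $\bar P$ preserves the fixed subspace $\Phi(a_*)$. Lemma 5(ii) and (6) give

$$
\operatorname{td}(a)\le\tau(S),\qquad\operatorname{td}(K)\le\dim S-\rho(S).
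$$

Lemma 5(i) and Proposition 3 then yield $p\le\delta(S)\le(D-c)_+$. Thus $p=(D-c)_+$ in all cases. This proves the rank formula and (i).

**(b) Coincidences propagate.** Let $c\ge D$. We claim that almost every $a_*\in\mathcal X$ has the following property. Every $a'_*\in\mathcal X'$ with $\Phi'(a'_*)=\Phi(a_*)$ is regular, and there is a germ of an analytic diffeomorphism

$$
\chi:(\mathcal X,a_*)\to(\mathcal X',a'_*)\qquad\text{with}\qquad\Phi'\circ\chi=\Phi .\tag{8}
$$

By (a), $\Phi$ and $\Phi'$ are immersions at regular points. Cover these points by countably many open sets $U_i$ and $U'_j$ on which the maps are bi-Lipschitz embeddings.

The nonregular points in the domain of $\Phi'$ form a null set. Their image has $D$-dimensional Hausdorff measure zero, because $\Phi'$ is locally Lipschitz. The preimage of this image in each $U_i$ is null, and we discard it.

Next, let $C_{ij}=\{a\in U_i:\Phi(a)\in\Phi'(U'_j)\}$. Near each of its points, $C_{ij}$ is the zero set of an analytic function. The points of $C_{ij}$ that are not interior to it therefore form a null set, which we also discard. At every remaining regular point, (8) holds with $\chi=(\Phi'|_{U'_j})^{-1}\circ\Phi$ for a suitable $j$. This proves the claim.

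**(c) Proof of (ii).** Take $\varepsilon'=\varepsilon$. By (a) and (b), every point of the fiber of $a_*$ is isolated in that fiber. The fiber is defined by semialgebraic conditions on $(a,K(a))$. The real exponential field is o-minimal [20], so such a set has finitely many connected components. The fiber is therefore finite.

**(d) If $c>D$, then $\chi$ is affine.** Consider the germ $a\mapsto(a,a')$ on $\mathcal X$, where $a'=\chi(a)$. Let $\Sigma\subset W\oplus W$ be its rational hull. By Lemma 1, $\Sigma$ projects onto each factor. Put $S=\{h':(0,h')\in\Sigma\}$. This subspace is rational, and $\dim\Sigma=\dim W+\dim S$.

The pair $(a,a')$ satisfies the equations of $\mathcal X\times\mathcal X'$ and of a translate of $\Sigma$. Their linearization is

$$(h,h')\in\Sigma,\qquad h\in T_{a_*},\qquad h'\in T'_{a'_*}.$$

Projecting the solutions onto $h$ gives

$$
\operatorname{td}(a,a')\le D+\tau'(S).\tag{9}
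$$

Let $F=\Phi(a)$, written in an affine chart, and let $K'=K(a')$. The triple $(K,K',F)$ satisfies the rational equations expressing that both $\bar P(a)$ and $\bar P(a')$ preserve $F$. By (6), the linearized system of Lemma 5(ii) is

$$(h,h')\in\Sigma_{\mathbb C},\qquad\dot F=dF(h)=dF'(h').$$

Projecting again onto $h$ gives

$$
\operatorname{td}(K,K')\le\operatorname{td}(K,K',F)\le\dim W+\dim S-\rho'(S).\tag{10}
$$

By Lemma 5(i), $\operatorname{td}(a,a')+\operatorname{td}(K,K')\ge\dim W+\dim S+D$. With (9) and (10), this gives $\delta'(S)\ge0$. Proposition 3 forces $S=0$.

Hence $\Sigma$ is the graph of a rational linear automorphism $Q$ of $W$, and $\chi$ is the restriction of the affine bijection

$$\phi:\mathcal A\to\mathcal A',\qquad\phi(a)=a'_*+Q(a-a_*).$$

**(e) Proof of (iii).** For $(a,F)\in\mathcal Z$, let $\Psi(a,F):F\to\mathbb H_{\mathbb C}/F$ be the map induced by $\big(\prod_ib_i(\phi(a))\big)\bar P(\phi(a))$. It depends holomorphically on $(a,F)$.

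Consider its entries on the branch of $\mathcal Z$ through $(a_*,\Phi(a_*))$. Since $Q$ is rational, the entries of $K(\phi(a))$ are algebraic over $\mathbb C(K(a))$, and so are those of $\Psi$. By (8), the entries of $\Psi$ vanish on the germ of $\mathcal X$. By Lemma 6, they vanish on an open subset of $\mathcal Z$. By Lemma 4, $\Psi$ vanishes on all of $\mathcal Z$.

Property (C) and continuity show that $\bar P(\phi(a))$ commutes with $\bar P(a)$ wherever both are defined. Proposition 2 gives $a'_*=\phi(a_*)=a_*$, that is,

$$[\eta']^T[\eta']/\varepsilon'=[\eta]^T[\eta]/\varepsilon .$$

In the normalized setting, taking traces gives $\varepsilon'=\varepsilon$. ∎

**Corollary 1 (Thresholds).** *The case of Theorem 1 that applies is given by the sign of*

$$
c-D=\begin{cases}(m-\nu-1)(N-\nu-m)&\text{(normalized setting)},\\(m-\nu-1)(N-\nu-m)-\nu(\nu+1)/2&\text{(free setting)}.\end{cases}
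$$

*In particular, let $N>(\nu+1)(\nu+4)/2$ and fix any bandwidth. Almost every cloud of $N$ points in $\mathbb R^\nu$ is determined up to an isometry by $\mathcal E_{\nu+2}$, and is not determined by $\mathcal E_{\nu+1}$.*

*Proof.* Expand the definitions of $c$ and $D$. ∎

## 7. Explicit reconstruction for the order $m=\nu+1$

In this section the setting is normalized and $m=\nu+1$, so that $c=D$. We remove the finite ambiguity of Theorem 1(ii) when the bandwidth is large compared with the squared radius of the data. The PLoM also operates with large bandwidths [2, Section 5.3].

**Definition 6 (Reconstruction sequence).** Let $\xi$ be an $N\times\nu$ matrix whose columns form an orthonormal basis of $\mathcal E_m\cap\mathbb H$. The orthogonal projector onto $\mathcal E_m$ is then $[G_m]=\mathbf 1\mathbf 1^T/N+\xi\xi^T$. Put $\sigma=(N-1)/(2\varepsilon)$. For an $N\times\nu$ matrix $y$, let $P_y$ be the matrix (2) with

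$$a_{ij}=M_{ij}-(M_{ii}+M_{jj})/2,\qquad M=\sigma yy^T .$$

For real $y$, this is the transition matrix of the dataset $\sqrt{N-1}\,y^T$. Define

$$
y(\zeta)=(\xi+\zeta)(I+\zeta^T\zeta)^{-1/2},\qquad\mathcal T(\zeta)=\zeta-\frac N\sigma\,(I-[G_m])\,P_{y(\zeta)}\,\xi ,
$$

$$
\zeta_0=0,\qquad\zeta_{k+1}=\mathcal T(\zeta_k),\qquad[\eta_k]=\sqrt{N-1}\;y(\zeta_k)^T .\tag{11}
$$

The sequence uses only $\xi$ and $\varepsilon$. One step costs $O(N^2\nu)$ operations.

**Theorem 2 (Convergence of the reconstruction).** *There is an absolute constant $C_0$ with the following property. Let $[\eta_d]$ be any normalized dataset, let $R=\max_j|\eta_d^j|$, and suppose that $\theta=R^2/\varepsilon\le1/(2C_0)$. Then $\lambda_{\nu+1}>\lambda_{\nu+2}$, and there is an orthogonal matrix $O$ such that*

$$
\max_j|\eta_k^j-O\eta_d^j|\le R\,(C_0\theta)^{k+1}\qquad\text{for all }k\ge0 .
$$

*Proof.* The letter $C$ and the symbols $O(\theta)$ involve only absolute constants, and $\theta$ is assumed smaller than a suitable absolute constant.

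Put $x=[\eta_d]^T/\sqrt{N-1}$, $\Pi=xx^T$, and $r=R/\sqrt{N-1}$. Then $x^Tx=I$ and $Nr^2\ge\nu\ge1$. For a complex matrix $y$ with $N$ rows $y_i$, define

$$
\|y\|_*=\max\big\{\|y\|,\ r^{-1}\max_i|y_i|\big\}.
$$

We have $\|x\|_*=1$ and $\|yA\|_*\le\|y\|_*\|A\|$. For diagonal $\Delta$, we have $\|\Delta y\|_*\le\|\Delta\|\,\|y\|_*$. Also $\|Jy\|_*\le2\|y\|_*$, because the mean row of $y$ has norm at most $\|y\|/\sqrt N\le r\|y\|$.

**(i) A uniform expansion.** Let $y$ be a complex $N\times\nu$ matrix with $Jy=y$ and $\|y\|_*\le2$. We claim that $P_y$ is defined and that

$$
\mathcal R(y):=\frac N\sigma JP_y-yy^T\qquad\text{satisfies}\qquad\|\mathcal R(y)\|_*\le C\theta .\tag{12}
$$

We have $\|M\|_*\le4\sigma$ and $|M_{ij}|\le\sigma\max_l|y_l|^2\le2\theta$. For any $N\times N$ matrix $A$,

$$M\circ A=\sigma\sum_\alpha\operatorname{diag}(y^\alpha)\,A\,\operatorname{diag}(y^\alpha),$$

where the $y^\alpha$ are the columns of $y$. The Cauchy–Schwarz inequality gives $\|M\circ A\|\le2\theta\|A\|$, and hence $\|M\circ A\|_*\le2\theta\|A\|_*$. Summing the exponential series, the matrix $H$ with entries $H_{ij}=e^{M_{ij}}-1$ satisfies $\|H-M\|_*\le C\theta\sigma$.

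Put $\pi_j=e^{-M_{jj}/2}/\sum_le^{-M_{ll}/2}$ and $z_i=\sum_j\pi_je^{M_{ij}}$. Then $N\pi_j=1+O(\theta)$, $z_i=1+O(\theta)$, and $(P_y)_{ij}=\pi_je^{M_{ij}}/z_i$. Therefore

$$
P_y-\mathbf 1\pi^T=\operatorname{diag}(z)^{-1}H\,\big(\operatorname{diag}(\pi)-\pi\pi^T\big),
$$

and $\|N(\operatorname{diag}(\pi)-\pi\pi^T)-J\|\le C\theta$. Multiplying on the left by $NJ$ and using $JMJ=M$ gives (12).

**(ii) Location of the solution.** By (12), $(N/\sigma)JP_x=\Pi+\mathcal R(x)$ with $\|\mathcal R(x)\|\le C\theta$. The eigenvalues of this matrix are $0$ and the numbers $(N/\sigma)\lambda_\alpha$, $\alpha\ge2$. They lie within $C\theta$ of $\{0,1\}$. The Riesz projector for the circle of center $1$ and radius $1/2$ is within $C\theta$ of $\Pi$, so it has rank $\nu$. Hence $\lambda_{\nu+1}>\lambda_{\nu+2}$, the range of this projector is $\mathcal E_m\cap\mathbb H$, and $\|\xi-\Pi\xi\|\le C\theta$.

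The matrices $A=\xi^T\Pi\xi$ and $\Lambda=\xi^T(\Pi+\mathcal R(x))\xi$ are thus within $C\theta$ of $I$. Invariance of the range of $\xi$ gives

$$\xi=(\Pi\xi+\mathcal R(x)\xi)\,\Lambda^{-1}.$$

Since $\|\Pi\xi\|_*\le1$, it follows that $\|\xi-\Pi\xi\|_*\le C\theta$ and $\|\xi\|_*\le3/2$.

Put $\zeta_*=\Pi\xi A^{-1}-\xi$. Then $[G_m]\zeta_*=0$ and $\|\zeta_*\|_*\le C\theta$. The columns of $y(\zeta_*)$ form an orthonormal basis of the range of $\Pi$, so $y(\zeta_*)=xO^T$ for an orthogonal matrix $O$. Thus $P_{y(\zeta_*)}=P_x$, which preserves $\mathcal E_m$. Hence $\mathcal T(\zeta_*)=\zeta_*$.

**(iii) Contraction.** The map $\mathcal T$ preserves the complex space $\{\zeta:[G_m]\zeta=0\}$. On the ball $\|\zeta\|_*\le1/4$ of this space, $y(\zeta)$ is holomorphic and $\|y(\zeta)\|_*\le2$. Since $(I-[G_m])\,y(\zeta)y(\zeta)^T\xi=\zeta(I+\zeta^T\zeta)^{-1}$, we have

$$
\mathcal T(\zeta)=\zeta\,\zeta^T\zeta\,(I+\zeta^T\zeta)^{-1}-(I-[G_m])\,\mathcal R(y(\zeta))\,\xi .
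$$

The first term has norm at most $2\|\zeta\|_*^3$. The second has norm at most $C\theta$, by (12) and the bound $\|(J-\xi\xi^T)w\|_*\le4\|w\|_*$.

By Cauchy's estimates, on the ball of radius $t\le1/8$, the map $\mathcal T$ is Lipschitz with constant $C(t^2+\theta)$, and $y(\cdot)$ is Lipschitz with constant $C$. Take $t=2\|\zeta_*\|_*\le C\theta$. The ball of center $\zeta_*$ and radius $\|\zeta_*\|_*$ contains $0$, and $\mathcal T$ maps it into itself with Lipschitz constant $C\theta$. Hence $\|y(\zeta_k)-xO^T\|_*\le C(C\theta)^{k+1}$. The bound on the rows, multiplied by $\sqrt{N-1}$, is the assertion. ∎

**Corollary 2 (Uniqueness at the critical order).** *Two normalized datasets with $R^2\le\varepsilon/(2C_0)$ and the same $\mathcal E_{\nu+1}$ are congruent. If $\varepsilon\ge2C_0N$, then $\Phi$ is a homeomorphism from $\mathcal X$ onto the Grassmannian of $\nu$-dimensional subspaces of $\mathbb H$.*

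*Proof.* Both datasets are congruent to the limit of the same sequence (11). For the second assertion, $R^2=(N-1)\max_j\Pi_{jj}<N$ for every normalized dataset. So $\Phi$ is a continuous injection between compact connected manifolds of the same dimension. It is onto by invariance of domain. ∎

In particular, at the critical order, the subspace does not identify the bandwidth, since every sufficiently large bandwidth produces every subspace. This contrasts with the last assertion of Theorem 1.

## 8. Consequences for the PLoM and illustration

Proposition 1 and the two theorems together answer the question of the introduction.

**Corollary 3 (Recovery from the learned matrices).**

*(i) Let $\nu+1<m<N-\nu$. For every bandwidth and almost every normalized dataset, $\lceil(m-1)/\nu\rceil$ learned matrices almost surely determine $[\eta_d]$ up to congruence.*

*(ii) Let $m=\nu+1$, and let the bandwidth be known. For almost every normalized dataset, one learned matrix almost surely leaves only finitely many congruence classes. For every normalized dataset with $\varepsilon\ge2C_0R^2$, the iteration (11) almost surely recovers the class of $[\eta_d]$ from that matrix.*

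*(iii) Let $(m-\nu-1)(N-\nu-m)<0$. Almost every normalized dataset belongs to a continuum of noncongruent datasets that no finite number of independent learned matrices separates without error.*

**Remark 1 (Random data and data-dependent parameters).** Suppose that the data matrix submitted to the PCA has a density. For a standard Gaussian matrix, the row space of $[\eta_d]$ is uniformly distributed on the Grassmannian, by orthogonal invariance. Any law with a density is absolutely continuous with respect to the Gaussian one. The statements made for almost every dataset therefore hold with probability one. They hold simultaneously for all $\nu$, $m$, and rational $\varepsilon,\varepsilon'$. These parameters may thus be selected from the data, and in case (i) a rational bandwidth need not be disclosed.

**Remark 2 (Physical variables).** The PLoM returns to the physical variables by an injective affine map applied to each column. This does not change the span of the rows and of $\mathbf 1$, so the parameters of the PCA are not needed to find $\mathcal E_m$. The congruence class of $[\eta_d]$ gives all the affine relations between the training points, as truncated by the PCA. Anyone who has recovered this class, and who knows $\nu+1$ affinely independent truncated points with their indices, obtains all the others. Publishing learned matrices can therefore amount to publishing the training set.

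In the application of [2, Section 9], $N=200$ and $\nu=9$, so $D=1710$. For generic data of this size, we obtain the following.

| Order $m$ | Learned matrices that reveal $\mathcal E_m$ | Compatible congruence classes |
|---|---|---|
| $2\le m\le9$ | 1 | a continuum (of dimension 182 for $m=9$) |
| $m=10$ | 1 | finitely many |
| $11\le m\le19$ | 2 | one |
| $20\le m\le190$ | $\lceil(m-1)/9\rceil$ | one |
| $m=191$ | 22 | finitely many |
| $192\le m\le199$ | 22 | a continuum |

The order selected in [2] is $m=10$, with $\varepsilon=60$. We have not evaluated $C_0$, and we do not claim that this particular bandwidth satisfies the hypothesis of Theorem 2.

## 9. Conclusions

For generic data and every bandwidth, the reduction to a diffusion-maps subspace loses exactly as many dimensions as counting requires. Once the Grassmannian has more dimensions than the manifold of datasets, it loses nothing but an isometry. The order $\nu+1$ used by the PLoM is the one at which the two dimensions coincide. At that order and at a large bandwidth, a single learned matrix returns the initial dataset through an explicit iteration.

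Two points remain open. Theorem 1 is a statement in exact arithmetic, and it gives neither a condition number nor an efficient algorithm for small bandwidths. We have also not determined the number of solutions in the critical case outside the range of Theorem 2.
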